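# Multi-Agent Contracts with Individual Outcomes: How Much of the Surplus Can the Principal Keep?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the principal-multi-agent model of Castiglioni, Marchesi and Gatti. Each of $n$ agents has one of $T$ private types, takes one of $\ell$ hidden actions, and is paid on the basis of an individual outcome. That work asks how to compute an optimal menu of contracts. We ask how much such a menu is worth, as measured by the *gap*: the ratio of the first-best surplus to the principal's optimal utility. Rewards are non-negative and increasing throughout.

First, we show that, for subadditive rewards, neither kind of private information alone causes a loss that grows with $n$. If types are known, the gap is at most $\ell$, which is tight already for one agent. The proof rests on a duality lemma stating that every action can be bought at cost with probability $1/\ell$. If actions are observable and only costs are private, the gap is at most $\ell T$.

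Then, for DR-submodular rewards, we determine the worst-case gap when both kinds are present. It is $\Theta\big(n\ln(1+\frac{2}{n\mu})\big)$, where the *margin* $\mu$ is the fraction of the first-best reward left after costs. For large teams this is $\Theta(1/\mu)$, whereas each kind alone gives $\Theta(\ln(2/\mu))$. In terms of $\ell,T\ge2$, the worst-case gap is $\Theta(n\ell T)$, which extends a bound known for assigning one task under binary effort. The upper bounds allow arbitrarily correlated types and use dominant-strategy menus. The lower bounds hold for i.i.d. types, even against Bayesian incentive compatible menus. Finally, we show that this bound in terms of $n$ and $\mu$ extends neither to subadditive nor to IR-supermodular rewards.

## 1 Introduction

In a principal-agent problem, a principal wants agents to take costly actions, but can only pay them on the basis of the resulting outcomes. The agents know more than the principal: they see their own actions, and they may also have private types. Since payments cannot be negative, this knowledge earns them rents, and the principal keeps only part of the surplus that the work could generate.

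Castiglioni et al. (2023) introduced a multi-agent version of the problem in which each agent produces an *individual* outcome and the reward depends on all the outcomes jointly. The standard example is a firm that sees the sales of each of its salespersons. They gave algorithms and hardness results for rewards with diminishing returns (*DR-submodular*) and with increasing returns (*IR-supermodular*).

Their motivation is that individual outcomes make the principal more powerful, but they do not measure this power. In this paper, we ask:

> *When every agent can be paid for their own result, does the principal's share of the surplus shrink as the team grows?*

For additive rewards and independent types the answer is no, since the problem splits into single-agent problems. With diminishing returns, single-agent guarantees no longer add up. A profitable contract usually induces an action other than the first-best one, and the output of that action may duplicate the output of other agents. Since utility is reward minus payments, even a small overlap can cancel all the profit.

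### 1.1 Original Contributions

The table gives the worst-case gap over instances with $n$ agents and non-negative increasing rewards. In the last column, the worst case is over instances with margin at least $\mu$ and any numbers of actions and types.

| Private information | Subadditive rewards, $\ell,T\ge2$ | DR-submodular rewards |
|---|---|---|
| Actions only (Theorem 1) | exactly $\ell$ | $\Theta(\ln\frac2\mu)$ |
| Costs only (Theorem 2) | between $T/2$ and $\ell T$ | $\Theta(\ln\frac2\mu)$ |
| Actions and types (Theorems 3 and 4) | $\Theta(n\ell T)$ | $\Theta\big(n\ln(1+\frac2{n\mu})\big)$ |

After the preliminaries in Section 2, Section 3 develops our main tool for known types. Fix any action of an agent, even one that no contract induces. We show that some lottery over contracts reproduces the outcome distribution of that action with probability $1/\ell$, at an expected payment of at most $1/\ell$ times its cost.

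In Section 4, we prove the first two rows. With known types, the lotteries let the principal buy a random sample of the first-best plan at cost, which avoids the overlap problem. For DR-submodular rewards, the gap of a team is at most the largest gap that one of its members can have alone.

In Section 5, we prove the last row. The lower bound in terms of $\mu$ needs only two outcomes and two i.i.d. types that differ in their cost per unit of effort. The matching upper bound uses a deterministic menu that pays each agent a commission on their marginal contribution to the agents before them.

Finally, Section 6 shows that diminishing returns are needed for this upper bound. At constant margin, the gap can be $\Omega(\log n/\log\log n)$ for subadditive rewards and $2^{n-1}$ for IR-supermodular ones.

Two limitations should be noted. We do not close the factor $\ell$ in the second row. Moreover, our theorems concern the value of optimal contracts, not their computation. Unless $\mathsf P=\mathsf{NP}$, the contract of Theorem 1 cannot always be found in polynomial time, by the inapproximability result of Castiglioni et al. (2023) for DR-submodular rewards.

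### 1.2 Related Works

**Works with a single agent.** Dütting et al. (2019) show that a linear contract earns a $1/\ell$ fraction of the first best. With types, Guruganesh et al. (2021) prove an $O(\ell\log T)$ bound for uniform priors and common costs, and Guruganesh et al. (2023) note that $O(\ell T)$ holds in general. Logarithmic guarantees for linear contracts also appear in Castiglioni et al. (2022a). Lemma 1 below is the standard argument behind such results. Menus of randomized contracts are due to Castiglioni et al. (2022b), and types given by a cost per unit of effort were studied by Alon et al. (2021).

**Works with multiple agents.** For a single joint outcome, the cost of hidden actions was studied by Babaioff et al. (2006). Dütting et al. (2025) bound the gap for subadditive rewards by the total number of actions of *all* the agents, by hiring one agent. In our model that argument gives $n\ell$, which Theorem 1 improves to $\ell$. Aharoni et al. (2025) obtain constant ratios against the best welfare that a contract can implement, rather than the first best. Cacciamani et al. (2024) compare with a surplus in which costs are inflated by a factor of about $n$.

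The closest work is by Bollini et al. (2026). They assign one task to at most one of $n$ agents, with binary effort and independent types, and prove a tight $\Theta(nT)$ ratio to the full-information profit. Thus, the fact that the gap can be linear in $n$ is theirs. Our $\Theta(n\ell T)$ bound extends their result, and its upper half uses the same idea of hiring a single agent. The bounds independent of $n$ and the tight dependence on the margin are, to our knowledge, new.

We also borrow Vickrey–Clarke–Groves (VCG) payments, the greedy analysis of Lehmann et al. (2006), and its cost-scaled version by Nikolakaki et al. (2021). Deng et al. (2025) use related tools in procurement without hidden actions.

## 2 The Principal–Multi–Agent Problem

An instance has a set $N=[n]$ of agents, a set $\Theta$ of $T$ types, a set $A$ of $\ell$ actions, and a finite set $\Omega\subset\mathbb R_+^q$ of outcomes. The type profile $\boldsymbol\theta$ is drawn from a known distribution on $\Theta^n$, which may be correlated.

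If agent $i$ of type $\theta$ plays $a$, they incur a cost $c_{i,\theta,a}\ge0$ and produce an outcome $\omega_i\sim F_{i,\theta,a}$, independently of the other agents. Every type has a *null action* of cost zero. The principal receives $g(\boldsymbol\omega)$, where $g$ is defined on $\mathbb R_+^{nq}$. We write $R_{\boldsymbol\theta,\boldsymbol a}$ and $C_{\boldsymbol\theta,\boldsymbol a}$ for the expected reward and the total cost of an action profile $\boldsymbol a$. Our results are invariant under scaling, so we do not normalize these quantities.

### 2.1 Contracts and Menus

A *contract* gives each agent $i$ a payment vector $p_i\in\mathbb R_+^\Omega$ and recommends an action that maximizes $F_{i,\theta_i,a}\cdot p_i-c_{i,\theta_i,a}$ for the reported type $\theta_i$. A *menu* maps each reported profile to a lottery over contracts. Truthful agents follow their recommendations. An agent who misreports may play any action after seeing the contract.

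A menu is *dominant-strategy incentive compatible* (DSIC) if truthful reporting is optimal whatever the others report. We let $\mathrm{OPT}$ be the supremum, over DSIC menus, of the expected reward minus the expected payments.

For independent types, a menu is *Bayesian incentive compatible* (BIC) if truthful reporting is optimal in expectation over the truthful reports of the others. Every DSIC menu is BIC.

### 2.2 On the Principal's Rewards

**Assumption 1.** The function $g$ is non-negative and increasing on $\mathbb R_+^{nq}$.

Castiglioni et al. (2023) also assume increasing rewards, and non-negativity follows from their null-outcome assumption. For $S\subseteq N$, let $\boldsymbol\omega_S$ be obtained from $\boldsymbol\omega$ by setting the outcomes of the agents outside $S$ to zero.

**Definition 1.** The function $g$ is *DR-submodular* if
$$g(\boldsymbol\omega+\boldsymbol\omega'')-g(\boldsymbol\omega)\ge g(\boldsymbol\omega'+\boldsymbol\omega'')-g(\boldsymbol\omega')$$
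whenever $\mathbf 0\le\boldsymbol\omega\le\boldsymbol\omega'$ and $\boldsymbol\omega''\ge\mathbf 0$. It is *IR-supermodular* if the reverse inequality holds. It is *subadditive* if $g(\boldsymbol\omega_{S\cup S'})\le g(\boldsymbol\omega_S)+g(\boldsymbol\omega_{S'})$ for all $\boldsymbol\omega$ and all disjoint $S,S'\subseteq N$.

Under Assumption 1, DR-submodular rewards are subadditive.

### 2.3 First Best, Margin, and Gap

For each $\boldsymbol\theta$, fix a maximizer $\boldsymbol a^*(\boldsymbol\theta)$ of $R_{\boldsymbol\theta,\boldsymbol a}-C_{\boldsymbol\theta,\boldsymbol a}$. Let $R^*$ and $C^*$ be its reward and cost, in expectation over $\boldsymbol\theta$.

**Definition 2.** The *first best* is $\mathrm{FB}:=R^*-C^*$, which we assume to be positive. The *margin* is $\mu:=\mathrm{FB}/R^*\in(0,1]$. The *gap* is $\mathrm{FB}/\mathrm{OPT}$.

The gap is at least $1$, because payments cover costs. We will repeatedly use the identity
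$$(1-\mu/2)\,R^*-C^*=\mathrm{FB}/2.\tag{1}$$

## 3 Buying Actions at Cost

In Section 3.1, we record two standard facts. In Section 3.2, we turn single-agent profit guarantees into statements about which outcome distributions the principal can buy. All proofs are in the appendices.

### 3.1 Preliminaries

Consider a random *scenario* with finitely many values. Each scenario has a finite set of *options* $(x,c)\in\mathbb R_+^2$, one of which has $c=0$. For $\alpha\in[0,1]$, let
$$u(\alpha):=\mathbb E\big[\max(\alpha x-c)\big],$$
where the maximum is over the options of the scenario. Let $X(\alpha)$ be the expected value of $x$ at the maximizer, with ties broken toward larger $x$. Intuitively, $\alpha$ is a commission rate and $(1-\alpha)X(\alpha)$ is the principal's profit. Note that $u(0)=0$.

**Lemma 1.**

1. *If $0\le\alpha_0\le\alpha_1<1$ and $(1-\alpha)X(\alpha)\le\pi$ on $[\alpha_0,\alpha_1]$, then $u(\alpha_1)-u(\alpha_0)\le\pi\ln\frac{1-\alpha_0}{1-\alpha_1}$.*
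2. *If the scenarios have $K$ options in total and $(1-\alpha)X(\alpha)\le\pi$ on $[0,1]$, then $u(1)\le K\pi$.*

The second fact concerns random sets of agents (see, *e.g.*, Feige, 2009).

**Lemma 2.** *Let $S$ contain each agent independently with probability $1/k$. Suppose that either $g$ is subadditive and $k$ is a positive integer, or $g$ is DR-submodular and $k\ge1$ is real. Then $\mathbb E[g(\boldsymbol\omega_S)]\ge g(\boldsymbol\omega)/k$ for every $\boldsymbol\omega$.*

### 3.2 A Duality Lemma

Fix one agent of known type, with actions $(F_a,c_a)_{a\in A}$. For a reward vector $r\in\mathbb R_+^\Omega$, let $\pi(r)$ be the optimal utility of a principal who faces this agent alone. A lottery over contracts *delivers* a vector $G\in\mathbb R_+^\Omega$ if every outcome $\omega$ occurs with overall probability at least $G_\omega$.

**Lemma 3.** *If $\pi(r)\ge G\cdot r-b$ for all $r\in\mathbb R_+^\Omega$, then some lottery over contracts delivers $G$ with expected payment at most $b$.*

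The *individual gap* of the agent is the least $\beta\ge1$ such that $\max_a(F_a\cdot r-c_a)\le\beta\,\pi(r)$ for all $r\in\mathbb R_+^\Omega$.

**Corollary 1.** *It holds that $\beta\le\ell$. Moreover, for every action $a$:*

1. *if $k\ge\beta$, some lottery delivers $F_a/k$ with expected payment at most $c_a/k$;*
2. *if $t\in(0,1)$ and $k\ge\frac{\ln(1/t)}{1-t}$, some lottery delivers $F_a/k$ with expected payment at most $\frac{c_a}{(1-t)k}$.*

These statements do not mention rewards. This is why the lotteries of different agents can be combined.

## 4 Problems with One Kind of Private Information

In this section, we treat two classes of instances. An instance has *known types* if $T=1$. It has *observable actions* if $F_{i,\theta,a}=F_{i,a}$ does not depend on $\theta$ and, for each agent, different actions have disjoint supports. In the second class, only costs are private.

We start with lower bounds, which come from standard equal-revenue examples with one agent. They extend to any $n$ by adding agents that the reward ignores.

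**Proposition 1.** *For one agent and a linear reward, the following hold.*

1. *With known types and $\ell$ actions, the gap can be arbitrarily close to $\ell$. It can also be at least $(\ell+1)/2$ with margin at least $2^{1-\ell}$.*
2. *With two observable actions and $T$ types, the gap can be at least $T/2$ with margin at least $2^{-T}$.*

### 4.1 Known Types

**Theorem 1.** *In instances with known types and subadditive rewards,*
$$\mathrm{FB}/\mathrm{OPT}\le\min\{\ell,\ 2\ln(2/\mu)+2\}.$$
*If the reward is DR-submodular, then also $\mathrm{FB}/\mathrm{OPT}\le\max_i\beta_i$, where $\beta_i$ is the individual gap of agent $i$. Each bound is achieved by a deterministic contract.*

Intuitively, each agent independently receives the lottery of Corollary 1 for their first-best action. With probability $1/k$, the agent's outcome is distributed as in the first best. Otherwise it is arbitrary, and it cannot lower the reward. Thus, the principal obtains at least $1/k$ of the first-best reward for $1/k$ of its cost.

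### 4.2 Observable Actions

**Theorem 2.** *Consider instances with observable actions and any distribution of types. If the reward is subadditive, then $\mathrm{FB}/\mathrm{OPT}\le\ell T$. If it is DR-submodular, then $\mathrm{FB}/\mathrm{OPT}\le2\ln(2/\mu)$.*

The first bound uses random take-it-or-leave-it offers. An agent who accepts an offer meant for another type must still perform the requested action, so the principal does not care who accepts. The second bound uses VCG payments for a discounted reward.

## 5 Problems with Hidden Actions and Private Types

When both kinds of private information are present, an agent can accept an offer meant for another type and then do something else. Section 5.1 shows how costly this is, and Section 5.2 gives matching upper bounds. We write
$$\Lambda(n,\mu):=n\ln\Big(1+\frac2{n\mu}\Big).$$
This quantity is of order $1/\mu$ when $n\ge1/\mu$, and of order $n\ln\frac2{n\mu}$ when $n\le1/\mu$.

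### 5.1 Lower Bounds

Types are *single-dimensional* if they share the same outcome distributions and their cost vectors are proportional.

**Theorem 3.** *Let $\Omega=\{0,1\}$ and let $g(\boldsymbol\omega)=\min\{1,\sum_i\omega_i\}$, which is DR-submodular. There is an absolute constant $\kappa$ such that the following hold for every $n$.*

1. *For every $\mu\in(0,1]$, there is an instance with two i.i.d. single-dimensional types and margin at least $\mu$ in which every BIC menu has utility at most $\kappa\,\mathrm{FB}/\Lambda(n,\mu)$.*
2. *For all $\ell,T\ge2$, there is an instance with $\ell$ actions and $T$ i.i.d. types in which every BIC menu has utility at most $\frac{64\,\mathrm{FB}}{n(\ell-1)(T-1)}$.*

In the construction, most agents are *ordinary* and a few are *specialists*. An ordinary agent has a cheap action that rarely succeeds. It is slightly profitable, but diminishing returns make it worth hiring only a few such agents.

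Any contract that makes a specialist work also pays an ordinary agent more than the cost of the cheap action. Hence, to find a specialist among $n$ candidates, the principal must pay a rent to every ordinary candidate, while using the output of only a few. These rents cancel all the profit from the specialists.

### 5.2 Matching Upper Bounds

**Definition 3.** The *sequential commission menu* with rates $\alpha_1,\dots,\alpha_n\in[0,1]$ is defined recursively. Given the reports $\boldsymbol\theta$ and the recommendations $a_1,\dots,a_{i-1}$, let
$$r_i(\omega):=\mathbb E\big[g(\omega_1,\dots,\omega_{i-1},\omega,0,\dots,0)-g(\omega_1,\dots,\omega_{i-1},0,0,\dots,0)\big],$$
where $\omega_j\sim F_{j,\theta_j,a_j}$ independently. Agent $i$ receives $p_i:=\alpha_ir_i$ and is recommended a best response $a_i$ for type $\theta_i$. Ties are broken toward larger $F_{i,\theta_i,a}\cdot r_i$, and then by a fixed order.

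This menu is deterministic. It is DSIC because $p_i$ does not depend on the report of agent $i$.

**Theorem 4.** *For any distribution of types, the following hold.*

1. *If the reward is DR-submodular, then $\mathrm{FB}/\mathrm{OPT}\le4\Lambda(n,\mu)$. This remains true if $\mathrm{OPT}$ is restricted to sequential commission menus.*
2. *If the reward is subadditive, then $\mathrm{FB}/\mathrm{OPT}\le n\ell T$.*

The proof of the first part splits each agent's marginal surplus at a rate $1-t$. The surplus reachable with lower rates can be pursued from all the agents at once. Indeed, the principal then keeps a fraction $t$ of the reward, so the total overlap is at most $\mathrm{OPT}/t$. The surplus that requires higher rates is bounded one agent at a time. Choosing $t=\max\{1/n,\mu/2\}$ balances the two losses.

## 6 Beyond DR-submodular Rewards

Since $\Lambda(n,\mu)\le2/\mu$, a constant margin implies a constant gap for DR-submodular rewards. This fails for the other two classes of Definition 1.

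**Proposition 2.**

1. *For infinitely many $n$, there is an instance with a subadditive reward, two actions, two i.i.d. types, and margin at least $0.3$ whose gap is $\Omega(\log n/\log\log n)$.*
2. *For every $n$, there is an instance with an IR-supermodular reward, two actions, known types, and margin at least $1/2$ whose gap is at least $2^{n-1}$.*

The second instance adapts the AND technology of Babaioff et al. (2006). It satisfies the stochastic dominance condition under which Castiglioni et al. (2023) compute optimal contracts in polynomial time. Thus, with known types, their tractable class can have an exponential gap, while their inapproximable DR-submodular class has a gap of at most $\ell$.

## References

- G. Aharoni, M. Hoefer, and I. Talgam-Cohen. 2025. Welfare and beyond in multi-agent contracts. arXiv:2504.18876.
- T. Alon, P. Dütting, and I. Talgam-Cohen. 2021. Contracts with private cost per unit-of-effort. *EC*.
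- M. Babaioff, M. Feldman, and N. Nisan. 2006. Combinatorial agency. *EC*.
- M. Bollini, M. Castiglioni, and A. Marchesi. 2026. Matching tasks to agents: Mechanism design for multi-agent contracts. arXiv:2610.31002.
- F. Cacciamani, M. Bernasconi, M. Castiglioni, and N. Gatti. 2024. Multi-agent contract design beyond binary actions. arXiv:2402.13824.
- M. Castiglioni, A. Marchesi, and N. Gatti. 2022a. Bayesian agency: Linear versus tractable contracts. *Artificial Intelligence* 307.
- M. Castiglioni, A. Marchesi, and N. Gatti. 2022b. Designing menus of contracts efficiently: The power of randomization. *EC*.
- M. Castiglioni, A. Marchesi, and N. Gatti. 2023. Multi-agent contract design: How to commission multiple agents with individual outcomes. arXiv:2301.13654.
- Y. Deng, A. Karbasi, V. Mirrokni, R. Paes Leme, G. Velegkas, and S. Zuo. 2025. Procurement auctions via approximately optimal submodular optimization. *ICML*.
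- P. Dütting, T. Ezra, M. Feldman, and T. Kesselheim. 2025. Multi-agent combinatorial contracts. *SODA*. arXiv:2405.08260.
- P. Dütting, T. Roughgarden, and I. Talgam-Cohen. 2019. Simple versus optimal contracts. *EC*.
- U. Feige. 2009. On maximizing welfare when utility functions are subadditive. *SIAM J. Comput.* 39(1).
- G. Guruganesh, J. Schneider, and J. Wang. 2021. Contracts under moral hazard and adverse selection. *EC*.
- G. Guruganesh, J. Schneider, J. Wang, and J. Zhao. 2023. The power of menus in contract design. arXiv:2306.12667.
- B. Lehmann, D. Lehmann, and N. Nisan. 2006. Combinatorial auctions with decreasing marginal utilities. *Games Econ. Behav.* 55(2).
- R. Myerson. 1981. Optimal auction design. *Math. Oper. Res.* 6(1).
- S. M. Nikolakaki, A. Ene, and E. Terzi. 2021. An efficient framework for balancing submodularity and cost. *KDD*.

## A Proofs Omitted from Section 3

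**Proof of Lemma 1.** The function $u$ is piecewise linear with right derivative $X$. Integrating $X(\alpha)\le\pi/(1-\alpha)$ gives the first claim.

For the second, $X$ is a right-continuous step function with at most $K$ pieces. A piece that starts at $\alpha$ contributes at most $(1-\alpha)X(\alpha)\le\pi$ to $u(1)=\int_0^1X$. ∎

**Proof of Lemma 2.** If $k$ is an integer, color the agents independently and uniformly with $k$ colors. Each color class $S_j$ is distributed as $S$, and subadditivity gives $g(\boldsymbol\omega)\le\sum_jg(\boldsymbol\omega_{S_j})$. Taking expectations proves the claim.

If $g$ is DR-submodular, then
$$g(\boldsymbol\omega_S)\ge g(\mathbf 0)+\sum_{i\in S}\big(g(\boldsymbol\omega_{[i]})-g(\boldsymbol\omega_{[i-1]})\big).$$
The right-hand side has expectation $g(\mathbf 0)+(g(\boldsymbol\omega)-g(\mathbf 0))/k\ge g(\boldsymbol\omega)/k$. ∎

**Proof of Lemma 3.** For each action $a$ that some contract induces, let $\widehat P_a$ be the least expected payment that induces it. The minimum exists because it is the value of a feasible linear program that is bounded below. Let $Q$ be the convex hull of the points $(F_a,\widehat P_a)$. Every point of $Q$ is the outcome distribution and expected payment of a lottery, and
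$$\pi(r)=\max_{(F,P)\in Q}(F\cdot r-P).$$

Let $D:=\{(F,P)\in\mathbb R^\Omega\times\mathbb R: F\ge G,\ P\le b\}$, and suppose that $Q\cap D=\varnothing$. Both sets are convex, $Q$ is compact, and $D$ is closed. Hence there is $(r,\tau)$ such that
$$\max_{Q}(F\cdot r-\tau P)<\inf_{D}(F\cdot r-\tau P).$$
The infimum is finite, which forces $r\ge0$ and $\tau\ge0$. It then equals $G\cdot r-\tau b$.

The strict inequality $\max_Q(F\cdot r-\tau P)<G\cdot r-\tau b$ survives a small increase of $\tau$, so we may assume $\tau>0$. Dividing by $\tau$ gives $\pi(r/\tau)<G\cdot(r/\tau)-b$, a contradiction. ∎

**Proof of Corollary 1.** Fix $r$ and apply Lemma 1 to a single scenario with options $(F_a\cdot r,c_a)$. The contract $\alpha r$ shows that $(1-\alpha)X(\alpha)\le\pi(r)$. Hence $u(1)\le\ell\,\pi(r)$, which gives $\beta\le\ell$.

Since $\pi(r)\ge0$, every $k\ge\beta$ satisfies $F_a\cdot r-c_a\le k\,\pi(r)$. For $k$ as in the second claim,
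$$(1-t)F_a\cdot r-c_a\le u(1-t)\le\pi(r)\ln(1/t)\le(1-t)k\,\pi(r).$$
Both inequalities hold for all $r$, so Lemma 3 applies. ∎

## B Proofs Omitted from Section 4

**Proof of Proposition 1.** Let $\Omega=\{0,1\}$ and $g(\omega)=\omega$.

*Known types.* Action $j\in[\ell]$ succeeds with probability $x_j=\varepsilon^{\ell-j}$. The costs satisfy $c_1=0$ and $c_j-c_{j-1}=(1-\varepsilon^{j-1})(x_j-x_{j-1})$. Inducing action $j$ requires a payment of at least $1-\varepsilon^{j-1}$ upon success, so $\mathrm{OPT}\le\varepsilon^{\ell-1}$. On the other hand, $R^*=1$ and
$$\mathrm{FB}=\varepsilon^{\ell-1}\big(1+(\ell-1)(1-\varepsilon)\big).$$
The two claims follow by taking $\varepsilon\to0$ and $\varepsilon=1/2$.

*Observable actions.* The null action fails and the other action succeeds. Type $j\in[T]$ has cost $1-2^{-j}$ and probability $2^j/H$, where $H=2^{T+1}-2$. Then $\mu=\mathrm{FB}=T/H\ge2^{-T}$.

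Every DSIC menu is a truthful and individually rational mechanism for buying one item from one seller, and among these a posted price is optimal (Myerson, 1981). The price $1-2^{-j}$ earns less than $2^{-j}\cdot2^{j+1}/H=2/H$. ∎

**Proof of Theorem 1.** Let $F_i^*$ be the outcome distribution of $a_i^*$. Give each agent $i$ an independent lottery that delivers $F_i^*/k$. The outcomes are then independent, and the outcome of agent $i$ has distribution $\frac1kF_i^*+(1-\frac1k)H_i$ for some distribution $H_i$.

We can therefore generate the outcomes as follows. Draw $\boldsymbol\omega^*$ from $\prod_iF_i^*$, and independently draw $S$ as in Lemma 2. Set $\omega_i=\omega_i^*$ for $i\in S$, and draw $\omega_i\sim H_i$ otherwise. Since $\boldsymbol\omega\ge\boldsymbol\omega^*_S$, the expected reward is at least $R^*/k$ whenever Lemma 2 applies.

Take $k=\ell$ for subadditive rewards, or $k=\max_i\beta_i$ for DR-submodular rewards. By Corollary 1(1), the expected payments are at most $C^*/k$. The utility is thus at least $\mathrm{FB}/k$.

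For the remaining bound, take $t=\mu/2$ and $k=\lceil\ln(1/t)/(1-t)\rceil$. By Corollary 1(2) and Equation (1), the utility is at least
$$\frac{(1-t)R^*-C^*}{(1-t)k}\ge\frac{\mathrm{FB}}{2(\ln(2/\mu)+1)}.$$
In each case, some realization of the lotteries is a deterministic contract that does at least as well as their average. ∎

**Proof of Theorem 2.** To *offer price $y$ for action $a$* means to pay $y$ on the support of $F_{i,a}$ and zero elsewhere. An agent whose cost for $a$ is $c$ then has utility $\max\{y-c,0\}$, and $a$ is a best response if $y\ge c$.

*Subadditive rewards.* For each agent, independently draw a uniform pair $(\hat\theta_i,\hat a_i)\in\Theta\times A$, and set $y_i:=c_{i,\hat\theta_i,\hat a_i}$. Given the reports, let $Y:=\{i:c_{i,\theta_i,\hat a_i}\le y_i\}$. Choose $S\subseteq Y$ to maximize
$$\mathbb E[g(\boldsymbol\omega_S)]-\sum_{i\in S}y_i,\qquad\omega_i\sim F_{i,\hat a_i},$$
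breaking ties by a fixed order. Offer $y_i$ for $\hat a_i$ to each $i\in S$. The other agents are paid nothing and are recommended the null action. Since $g$ is increasing, the principal earns at least the displayed value.

A report matters only through membership in $Y$. An agent with true cost at most $y_i$ gets non-negative utility inside $Y$ and zero outside it. Any other agent gets zero in both cases. Hence the menu is DSIC.

Fix $\boldsymbol\theta$, and let $S^\circ:=\{i:(\hat\theta_i,\hat a_i)=(\theta_i,a_i^*(\boldsymbol\theta))\}$. This set lies in $Y$ and contains each agent independently with probability $1/(\ell T)$. Its members are priced at their first-best costs. By Lemma 2, the expected value of choosing $S^\circ$ is at least $1/(\ell T)$ times the first-best surplus at $\boldsymbol\theta$. Averaging over $\boldsymbol\theta$ gives the bound.

*DR-submodular rewards.* Here $R_{\boldsymbol a}$ does not depend on the types. Let $R^{-i}_{\boldsymbol a}$ be the expectation of $g(\boldsymbol\omega_{N\setminus\{i\}})$ under $\boldsymbol a$. Fix $\alpha\in[0,1]$. Given the reports, define
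$$\Phi:=\max_{\boldsymbol a}\big(\alpha R_{\boldsymbol a}-C_{\boldsymbol\theta,\boldsymbol a}\big),\qquad\Phi_{-i}:=\max_{\boldsymbol a}\Big(\alpha R^{-i}_{\boldsymbol a}-\sum_{j\ne i}c_{j,\theta_j,a_j}\Big).$$
Giving agent $i$ the null action shows that $\Phi\ge\Phi_{-i}$. Let $\boldsymbol a$ attain $\Phi$, with ties broken toward larger reward. For action $a_i$, offer agent $i$ the price
$$y_i:=\alpha R_{\boldsymbol a}-\sum_{j\ne i}c_{j,\theta_j,a_j}-\Phi_{-i}=c_{i,\theta_i,a_i}+\Phi-\Phi_{-i}.$$

A truthful agent gets $\Phi-\Phi_{-i}\ge0$. A misreport that leads to $\boldsymbol a'$ gives $\max\{\alpha R_{\boldsymbol a'}-C_{\boldsymbol\theta,\boldsymbol a'}-\Phi_{-i},0\}$, which is no larger. Hence the menu is DSIC.

Using $\boldsymbol a$ in the definition of $\Phi_{-i}$ gives $y_i\le\alpha(R_{\boldsymbol a}-R^{-i}_{\boldsymbol a})$. By DR-submodularity,
$$\sum_i\big(g(\boldsymbol\omega)-g(\boldsymbol\omega_{N\setminus\{i\}})\big)\le\sum_i\big(g(\boldsymbol\omega_{[i]})-g(\boldsymbol\omega_{[i-1]})\big)\le g(\boldsymbol\omega),$$
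so $\sum_iy_i\le\alpha R_{\boldsymbol a}$.

Now apply Lemma 1 with scenario $\boldsymbol\theta$ and options $(R_{\boldsymbol a},C_{\boldsymbol\theta,\boldsymbol a})$. We have shown that $(1-\alpha)X(\alpha)\le\mathrm{OPT}$ for every $\alpha$. By Equation (1),
$$\mathrm{FB}/2\le u(1-\mu/2)\le\mathrm{OPT}\cdot\ln(2/\mu).\qquad∎$$

## C Proof of Theorem 3

**Construction.** The parameters are integers $k,d\ge1$ and a number $t\in(0,1/4]$. Let
$$M:=\max\{4,d\},\qquad Z:=kd,\qquad\eta:=tM^{-Z},\qquad\delta:=\frac1{2n}.$$
Each agent is independently *ordinary* with probability $1-\delta$, and *specialist $s$* with probability $\delta/d$ for each $s\in[d]$. The null action always fails.

For $z\in[Z]$, let $t_z:=tM^{-z}$. The *skilled action* $z$ has success probability and cost
$$x_z:=M^{z-Z},\qquad c_z:=c_{z-d}+(1-t_z)(x_z-x_{z-d}).$$
Indices $z\le0$ denote the null action, with $x_z=c_z=0$. Note that $t_zx_z=\eta$ for all $z\in[Z]$. The *cheap action* has success probability $x:=4M^{-Z}/(nd)\le1$, so that $tx=4\eta/(nd)$.

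We use two variants.

- *General variant.* Specialist $s$ has the null action and the $k$ skilled actions $z\equiv s\pmod d$. The ordinary type has the cheap action at cost $(1-t)x$, and $k$ copies of the null action.
- *Single-dimensional variant, for $d=1$.* Both types have the null action, the cheap action, and all skilled actions. The specialist pays $c_z$ for action $z$ and $(1-2t)x$ for the cheap action. The costs of the ordinary type are $1+t$ times those of the specialist.

Both variants have the following properties.

- (P1) The cheap action costs at least $(1-2t)x$ to every type that has it, and at most $(1-t)x$ to the ordinary type.
- (P2) Every other action of the ordinary type costs at least its success probability.

In the second variant, (P2) holds because $(1+t)c_z\ge(1+t)(1-t/4)x_z\ge x_z$.

**The first best.** Let $w_z:=x_z-c_z$. Since $w_z-w_{z-d}=t_z(x_z-x_{z-d})$, we have
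$$w_z=\eta\big(1+(\lceil z/d\rceil-1)(1-M^{-d})\big)\quad\text{for }z\in[Z].\tag{2}$$
With probability at least $1-e^{-1/2}\ge1/3$, some agent is a specialist. Letting that agent work alone on their highest action gives a surplus of at least $3k\eta/4$. Hence
$$\mathrm{FB}\ge k\eta/4.\tag{3}$$

**Bounding the reward.** Define the *credit* $v(a)$ of an action as $(1-2t)x$ if it is the cheap action, and as its success probability otherwise. If $m$ agents play the cheap action, then
$$R_{\boldsymbol\theta,\boldsymbol a}-\sum_iv(a_i)\le1-(1-x)^m-m(1-2t)x=\sum_{j=0}^{m-1}x\big((1-x)^j-(1-2t)\big).$$
Each summand is at most $2tx$. It is positive only if $e^{-xj}>1-2t\ge e^{-4t}$, that is, only if $j<4t/x$. There are at most $1+4t/x$ such indices, so
$$R_{\boldsymbol\theta,\boldsymbol a}\le\sum_iv(a_i)+2tx+8t^2.\tag{4}$$

**Bounding the payments.** Fix a BIC menu with finite expected payments, and fix an agent. We show that the agent's expected payment is at least their expected credit. Types are independent, so the lottery that the agent faces depends only on their report.

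For report $s$, let $y_s$ be the probability that a skilled action is recommended. Let $W_s$ be the expectation of $w_z$ for the recommended skilled action $z$, counting zero when the recommendation is not skilled. Set $y:=\max_sy_s$. Let $U_s$ and $U_{\mathrm o}$ be the truthful expected utilities of specialist $s$ and of the ordinary type.

A payment equals cost plus utility. By (P1) and (P2), the expected credit minus the expected payment is therefore at most
$$\frac\delta d\sum_{s\in[d]}(W_s-U_s)-(1-\delta)U_{\mathrm o}.\tag{5}$$

Suppose that a contract paying $p_1$ on success and $p_0$ on failure makes $z$ a best response for its specialist. Comparing $z$ with $z-d$ gives $p_1-p_0\ge1-t_z$, and so $p_1\ge1-t_z$. We use this in two deviations. In both, the agent plays the null action whenever the recommendation is not skilled.

First, the ordinary type can report a type $s$ with $y_s=y$, and play the cheap action whenever a skilled action is recommended. Since $t_z\le t/4$, (P1) gives
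$$U_{\mathrm o}\ge yx\big((1-t/4)-(1-t)\big)\ge\frac{ytx}2=\frac{2y\eta}{nd}.$$

Second, specialist $s-1$ can report $s$, and play $z-1$ whenever $z$ is recommended. Here specialist $0$ means specialist $d$. This yields at least
$$(1-t_z)x_{z-1}-c_{z-1}\ge w_{z-1}-\eta/M.$$
By Equation (2), $w_{z-1}=w_z$ if $s\ne1$, and $w_{z-1}\ge w_z-\eta$ if $s=1$. Therefore
$$U_{s-1}\ge W_s-y\eta/M-\mathbf 1\{s=1\}\,y\eta.$$
Summing over the cycle gives $\sum_s(W_s-U_s)\le y\eta\,(d/M+1)\le2y\eta$.

Since $1-\delta\ge1/2$, expression (5) is at most $\frac{y\eta}{nd}-\frac12\cdot\frac{2y\eta}{nd}=0$. By Equation (4), the utility of the menu is at most $8\eta/(nd)+8t^2$. By Equation (3), it is thus at most $\mathrm{FB}/\Gamma$, where
$$\Gamma:=\frac{k}{32\big(\frac1{nd}+tM^Z\big)}.$$

**Part 2.** Use the general variant with $k=\ell-1$, $d=T-1$, and $t=M^{-Z}/(nd)\le1/4$. Then $\Gamma=n(\ell-1)(T-1)/64$.

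**Part 1.** If $\mu>1/256$, then $\Lambda(n,\mu)\le2/\mu<512$. Any instance with zero costs and positive reward has margin $1$ and suffices.

Otherwise, use the single-dimensional variant with
$$k:=\max\Big\{1,\Big\lfloor\log_{16}\frac1{n\mu}\Big\rfloor\Big\},\qquad t:=4^{k+1}\mu.$$
Since $4^k\le\max\{4,\mu^{-1/2}\}$, we have $t\le1/4$. Since $R^*\le1$, the margin is at least $\mathrm{FB}\ge\eta/4=\mu$. Moreover,
$$\Gamma=\frac k{32\,(1/n+4\mu\cdot16^k)}.$$

- If $n\mu\ge1/16$, then $k=1$ and $\Gamma\ge1/(2560\mu)\ge\Lambda(n,\mu)/5120$.
- If $n\mu<1/16$, then $16^k\le1/(n\mu)<16^{k+1}$. Thus $\Gamma\ge nk/160$, while $\Lambda(n,\mu)\le n\ln(3\cdot16^{k+1})\le7nk$.

Hence $\kappa=5120$ works in all cases. ∎

## D Proof of Theorem 4

**Part 1.** Let $\Pi\le\mathrm{OPT}$ be the supremum of the utilities of sequential commission menus.

Given $\alpha_1,\dots,\alpha_{i-1}$, let $u_i$ and $X_i$ be the functions of Section 3.1 for scenario $\boldsymbol\theta$ and options $(F_{i,\theta_i,a}\cdot r_i,\ c_{i,\theta_i,a})$, $a\in A$. They do not depend on $\alpha_i,\dots,\alpha_n$. The marginal contributions telescope, so the expected reward and the utility of the menu are
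$$R=g(\mathbf 0)+\sum_iX_i(\alpha_i)\qquad\text{and}\qquad g(\mathbf 0)+\sum_i(1-\alpha_i)X_i(\alpha_i).$$
All the terms are non-negative. Consequently, whatever the earlier rates are,
$$(1-\alpha)X_i(\alpha)\le\Pi\quad\text{for all }\alpha\in[0,1].\tag{6}$$

*Choosing the rates.* Let $t:=\max\{1/n,\mu/2\}$. For $i=1,\dots,n$ in turn, choose $\alpha_i$ to maximize $(1-\alpha)X_i(\alpha)$ over $[0,1-t]$, and call the maximum $\pi_i$. It is attained because $X_i$ is a right-continuous step function. Then
$$\sum_i\pi_i\le\Pi\qquad\text{and}\qquad R\le\Pi/t.\tag{7}$$

Apply Lemma 1(1) on $[0,1-t]$ with the bound $\pi_i$, and on $[1-t,1-\mu/2]$ with the bound (6). Summing over the agents gives
$$\sum_iu_i(1-\mu/2)\le\Pi\ln\frac1t+n\Pi\ln\frac{2t}\mu.\tag{8}$$

*Comparing with the first best.* Fix $\boldsymbol\theta$. Let $\boldsymbol\omega$ be the outcome profile under the menu, and let $\boldsymbol\omega^*$ be an independent outcome profile under $\boldsymbol a^*(\boldsymbol\theta)$. Since $g$ is increasing and DR-submodular,
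$$g(\boldsymbol\omega^*)\le g(\boldsymbol\omega+\boldsymbol\omega^*)\le g(\boldsymbol\omega)+\sum_i\Big(g\big(\boldsymbol\omega_{[i-1]}+\boldsymbol\omega^*_{\{i\}}\big)-g\big(\boldsymbol\omega_{[i-1]}\big)\Big).$$
Taking expectations over outcomes and types gives
$$R^*-R\le\sum_i\mathbb E\big[F_{i,\theta_i,a_i^*(\boldsymbol\theta)}\cdot r_i\big].$$
The action $a_i^*(\boldsymbol\theta)$ is one of the options in the definition of $u_i$. Hence, by Equations (1) and (7),
$$\sum_iu_i(1-\mu/2)\ge(1-\mu/2)(R^*-R)-C^*\ge\frac{\mathrm{FB}}2-\frac\Pi t.\tag{9}$$

*Putting the bounds together.* We have $\frac1t+\ln\frac1t\le\frac{1+1/e}t\le\frac{\ln4}t$. Thus, Equations (8) and (9) give
$$\mathrm{FB}\le2\Pi\Big(\frac{\ln4}t+n\ln\frac{2t}\mu\Big).$$
Let $\zeta:=2/(n\mu)$.

- If $\zeta\le1$, then $t=\mu/2$ and the bracket equals $2n\zeta\ln2\le2n\ln(1+\zeta)$.
- If $\zeta>1$, then $t=1/n$ and the bracket equals $n\ln(4\zeta)\le2n\ln(1+\zeta)$.

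In both cases, $\mathrm{FB}\le4\Lambda(n,\mu)\,\Pi$.

**Part 2.** Let $\bar r_i(\omega):=g(0,\dots,0,\omega,0,\dots,0)$, with $\omega$ in position $i$. Consider scenario $\theta_i$ with options $(F_{i,\theta_i,a}\cdot\bar r_i,\ c_{i,\theta_i,a})$. Paying $\alpha\bar r_i$ to agent $i$ and nothing to the others is DSIC, and it earns at least $(1-\alpha)X(\alpha)$. By Lemma 1(2),
$$\mathbb E\big[\max_a(F_{i,\theta_i,a}\cdot\bar r_i-c_{i,\theta_i,a})\big]\le\ell T\cdot\mathrm{OPT}.$$
By subadditivity, the left-hand sides sum over $i$ to at least $\mathrm{FB}$. ∎

## E Proof of Proposition 2

**Part 1.** Fix an integer $h\ge1$. Split $n=h(4h)^h$ agents into groups of size $h$. Let $\Omega=\{0,1\}$, and let $g$ be the largest sum of outcomes within one group. This reward is subadditive.

Each agent has a null action, which fails, and a working action. With probability $\delta=1/(4h)$, the agent is a specialist, whose work succeeds surely and costs $1/2$. Otherwise the agent is ordinary, and their work succeeds with probability $1/h$ and costs $1/(4h)$.

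Some group consists only of specialists with probability at least $1-1/e$. Hence $\mathrm{FB}\ge(1-1/e)h/2\ge0.3h$. Since $R^*\le h$, the margin is at least $0.3$.

Fix a profile of types and actions. Let $B_j$ be the number of successes of ordinary agents in group $j$, let $\nu_j:=\mathbb E[B_j]\le1$, and let $\nu:=\sum_j\nu_j$. Then $\mathbb E[2^{B_j}]\le e^{\nu_j}\le1+2\nu_j$. Since $2^{\max_jB_j}\le1+\sum_j(2^{B_j}-1)$, Jensen's inequality gives
$$\mathbb E[\max_jB_j]\le\log_2(1+2\nu)\le3+\nu/4.$$
Give credit $1$ to each working specialist and credit $1/(4h)$ to each working ordinary agent. The expected reward is then at most $3$ plus the total credit.

Now fix a BIC menu and an agent. Let $y$ be the probability that the agent is asked to work after reporting to be a specialist. Such contracts pay at least $1/2$ on success. Therefore, the specialist's expected credit minus payment is at most $y/2$.

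The ordinary type can obtain utility $y(\frac1{2h}-\frac1{4h})=y/(4h)$ by misreporting, and its credit equals its cost. Its expected credit minus payment is thus at most $-y/(4h)$. Since
$$\delta\,\frac y2-(1-\delta)\,\frac y{4h}\le0,$$
we get $\mathrm{OPT}\le3$. The gap is at least $h/10=\Omega(\log n/\log\log n)$.

**Part 2.** Let $\Omega=\{0,1\}$ and $g(\boldsymbol\omega)=\prod_i\omega_i$, which is IR-supermodular. The null action succeeds with probability $1/2$. Work succeeds surely and costs $1/(2n)$. Then $\mu\ge\mathrm{FB}\ge1/2$.

Inducing an agent to work requires a payment of at least $1/n$. With $m\ge1$ working agents, the utility is therefore at most $2^{m-n}-m/n$. This expression is convex in $m$ and non-positive at both $m=1$ and $m=n$. Hence $\mathrm{OPT}=2^{-n}$, attained at $m=0$, and the gap is at least $2^{n-1}$. ∎
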